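# Auditing for Diversity across Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The demographic composition of an unlabeled collection can be estimated by comparing its elements with a small labeled control set. Keswani and Celis proposed such an audit for two groups. They require only that same-group pairs be more similar than different-group pairs by $\gamma$ on average. Intersectional attributes, however, have many values, and the best guarantees for many groups assume that the similarity is a positive semidefinite kernel.

We determine the cost of dropping that assumption. With $n$ examples per group and $n$ unlabeled elements, a kernel recovers the composition to within $\tilde O(1/\sqrt{\gamma n})$ in the $\ell_2$ norm. We show that an arbitrary bounded similarity gives the same accuracy in the $\ell_4$ norm, for any number $k$ of groups, and that the exponent 4 cannot be lowered. This yields the minimax rate in every $\ell_q$ norm, up to logarithms. Estimating the gap between the largest and smallest group needs $\tilde\Theta(1/(\gamma\varepsilon^2))$ labels per group. Estimating the whole composition in total variation needs $\Theta(k^{3/2}/(\gamma\varepsilon^2))$, which is about $\sqrt k$ times what suffices with a kernel. The obstruction is the birthday paradox.

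## 1 Introduction

A collection can be balanced in each of several protected attributes and still omit some of their combinations. Two gender labels and six skin types already define twelve groups, and every further attribute multiplies this number. An auditor therefore needs to know how the labeling cost grows with the number of groups.

Keswani and Celis [10] introduced an inexpensive audit, *DivScore*, which averages the similarity between the collection and the labeled examples of each group. Their requirement on the similarity is weak: it must be bounded, and its mean must be larger within groups than across groups. It could be a thresholded score or the output of a pairwise verification model, and neither of these need be an inner product. Their analysis treats two groups. A footnote suggests the gap between the largest and smallest group as a measure for non-binary attributes, but gives no guarantee for it.

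We ask how much such a similarity reveals when there are many groups, and whether it reveals as much as a kernel with the same gap.

### 1.1 Our contributions

Our main result is an algorithm that estimates the total share of every set $I$ of groups, simultaneously, to within
$$\tilde O\big(|I|^{3/4}/\sqrt{\gamma n}\big)$$
(Section 3). Here $n$ is, up to a constant, the smaller of the collection size and the number of labels per group. It follows that the $\ell_4$ error is $\tilde O(1/\sqrt{\gamma n})$. The number of groups may be far larger than $n$, and the algorithm does not need to know $\gamma$.

We then prove matching lower bounds in every $\ell_q$ norm (Section 4). They hold for the number of labels even if the collection is unlimited, and for the collection size even if labels are unlimited. The table gives the value of $n$ that achieves error $\varepsilon$, with logarithms omitted.

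| Target | Averaging, any similarity | Kernel mean matching [5], kernels only | This paper, any similarity (tight) |
|---|---|---|---|
| Largest minus smallest share | $\dfrac1{\gamma^2\varepsilon^2}$ | $\dfrac1{\gamma\varepsilon^2}$ | $\dfrac1{\gamma\varepsilon^2}$ |
| Composition in $\ell_2$ | $\dfrac{\min\{k,1/\varepsilon^2\}}{\gamma^2\varepsilon^2}$ | $\dfrac1{\gamma\varepsilon^2}$ | $\dfrac{\min\{\sqrt k,1/\varepsilon\}}{\gamma\varepsilon^2}$ |
| Composition in $\ell_1$ | $\dfrac{k^2}{\gamma^2\varepsilon^2}$ | $\dfrac k{\gamma\varepsilon^2}$ | $\dfrac{k^{3/2}}{\gamma\varepsilon^2}$ |

Finally, we attain the $\ell_1$ bound with no logarithmic factor by solving one linear system (Section 5). This second algorithm also allows the mean similarities to vary between groups.

### 1.2 Related work

Estimating class proportions when the class-conditional distributions stay fixed is known as *quantification under label shift*. Fabris et al. [6] apply it to fairness measurement. Vaz, Izbicki and Stern [15] establish the minimax dependence on the sample sizes for two classes at a fixed separation.

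The closest results concern kernel mean matching, analyzed by Iyer, Nath and Sarawagi [8] and sharpened by Dussap, Blanchard and Chérief-Abdellatif [5]. The main theorem of [5] bounds the $\ell_2$ error by $\tilde O(1/\sqrt{\Delta_{\min}n})$ for any feature map into the unit ball of a Hilbert space. Here $\Delta_{\min}$ is an eigenvalue of an empirical Gram matrix, whose population value for a kernel in our setting is the similarity gap. Section 4.2 shows that replacing a general similarity by any such feature map can shrink the gap by a factor of order $\sqrt k$.

Balcan and Blum [1] studied learning with similarities that are not kernels. They considered an average-gap condition for two classes and used similarities to sampled landmarks as features. Cheng, Cloninger and Coifman [3] use a landmark statistic for two-sample testing, and the penalty in our second algorithm has the same form.

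Our proofs use several known ideas. We build an estimator from pairwise tests, following Birgé [2], and test convex sets through their closest pair of points, as in [4, 7]. Lemma 3.2 uses Maurey's sampling argument [13] in the manner of margin bounds [14]. The leave-one-out step in Theorem 5.1 is from Mourtada and Rosasco [12]. The random lists in our lower bound resemble mechanisms from local differential privacy [9, 16]. We are not aware of earlier work that obtains the $\ell_4$ rate or separates kernels from general similarities for this problem.

## 2 Notations

There are $k\ge2$ groups, with unknown distributions $p_1,\dots,p_k$ on a domain $\mathcal X$. Let $\Delta\subset\mathbb R^k$ be the probability simplex. The collection $S$ consists of $N$ independent unlabeled samples from
$$p_0:=\sum_{j=1}^k\pi_jp_j ,$$
where $\pi\in\Delta$ is the unknown *composition*. Its *disparity* is $d(\pi):=\max_j\pi_j-\min_j\pi_j$. For $I\subseteq[k]$, write $w(I):=\sum_{j\in I}w_j$.

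The group fractions actually present in $S$ are within $O(\sqrt{\log(2/\delta)/N})$ of $\pi$ in $\ell_2$ with probability $1-\delta$. Our upper bounds therefore apply to them as well.

**Control set.** The control set is $T=T_1\cup\dots\cup T_k$, where $T_j$ contains $m$ examples labeled $j$. We put $n:=\lfloor\min\{m,N\}/4\rfloor$ and assume $n\ge1$.

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural. A tilde hides powers of $\log(kn/\delta)$, where $\delta$ is the failure probability.

**Problem 2.1.** *Given $S$, $T$ and a similarity metric, how accurately can $\pi$ and $d(\pi)$ be estimated?*

## 3 Model and Algorithm

### 3.1 Domain-relevance and similarity metrics

We use the two conditions of [10], stated for $k$ groups.

**Assumption 3.1.** *The elements of $T_j$ have distribution $p_j$, and all elements of $S$ and $T$ are independent.*

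Let $\mathrm{sim}:\mathcal X^2\to[0,1]$ be symmetric, and let $M_{ij}:=\mathbb E\,\mathrm{sim}(x,y)$ for independent $x\sim p_i$ and $y\sim p_j$.

**Definition 3.1 ($\gamma$-similarity metric).** *We call $\mathrm{sim}$ a $\gamma$-similarity metric if $M_{ii}=\mu_{\rm same}$ and $M_{ij}=\mu_{\rm diff}$ for all $i\ne j$ in $[k]$, where $\Gamma:=\mu_{\rm same}-\mu_{\rm diff}\ge\gamma>0$.*

Symmetry loses no generality, since averaging $\mathrm{sim}(x,y)$ with $\mathrm{sim}(y,x)$ preserves the definition. We call $\mathrm{sim}$ a *kernel* if it is also positive semidefinite.

For signed measures, write $\nu(g):=\int g\,d\nu$ and $\langle\nu,\nu'\rangle:=\iint\mathrm{sim}\,d\nu\,d\nu'$. For a candidate composition $w$ with $\sum_jw_j=1$, define
$$\nu_w:=p_0-\sum_{j=1}^kw_jp_j,\qquad r_w(y):=\int\mathrm{sim}(x,y)\,d\nu_w(x),\qquad F(w):=\langle\nu_w,\nu_w\rangle .$$
The *residual* $r_w(y)$ is the error that $w$ makes in predicting the collection's mean similarity to $y$. Under Definition 3.1,
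$$F(w)=(w-\pi)^\top M(w-\pi)=\Gamma\|w-\pi\|_2^2. \tag{1}$$

### 3.2 Algorithm

Form four disjoint blocks $A,B,D,Y$ of data. Block $A$ consists of a set $A_0$ of $n$ elements of $S$ and, for each $j$, a set $A_j$ of $n$ elements of $T_j$. The other blocks have the same form. A superscript $A$ means that each $p_j$, for $0\le j\le k$, is replaced by the empirical distribution of $A_j$. Thus
$$\hat F(w):=\langle\nu_w^A,\nu_w^B\rangle$$
is an unbiased estimate of $F(w)$.

The noise in $\hat F(w)$ can be of order $1/\sqrt n$, but it is much smaller when $r_w$ is small. The algorithm therefore first discards every candidate that mispredicts the similarity to some individual example. It then uses $\hat F$ to compare a limited number of the survivors.

> **Algorithm 1: Audit by screening and comparison**
>
> **Input:** $S$, $T$, $\mathrm{sim}$, $\delta\in(0,1)$, and a family $\mathcal I$ of nonempty subsets of $[k]$.
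>
> 1. Set $L\gets\log(4kn/\delta)$ and $\alpha\gets\sqrt{6L/n}$.
> 2. Set $W\gets\{w\in\Delta:|r_w^D(y)|\le\alpha\text{ for all }y\in Y\}$. If $W$ is empty, return any point of $\Delta$.
> 3. For each $I\in\mathcal I$ and each $a<b$ in $\{0,\frac1n,\dots,1\}$, let $W^-=\{w\in W:w(I)\le a\}$ and $W^+=\{w\in W:w(I)\ge b\}$. If both are nonempty, hold a *comparison* of *width* $(b-a)/|I|^{3/4}$:
>    - Using only $D$ and $Y$, choose $w^-\in W^-$ and $w^+\in W^+$ at minimum Euclidean distance.
>    - If $\hat F(w^-)<\hat F(w^+)$, every point of $W^+$ *loses*. Otherwise every point of $W^-$ loses.
> 4. **Return** a point $\hat\pi\in W$ that minimizes the largest width of a comparison it loses (taken to be zero if it loses none).

### 3.3 Theoretical analysis

We first show that candidates which pass the screen also have small residuals on fresh data, in every group. Define
$$W^*:=\{w\in\Delta:|r_w(y)|\le2\alpha\text{ for all }y\in Y\},\qquad \|g\|_A^2:=\max_{0\le j\le k}\frac1n\sum_{x\in A_j}g(x)^2 .$$

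**Lemma 3.2.** *(i) With probability at least $1-e^{-L}$, we have $\pi\in W\subseteq W^*$.*

*(ii) With probability at least $1-e^{-L^2}$, every $w\in W^*$ satisfies $\|r_w\|_A^2\le CL^3/n$. The same statement holds for block $B$.*

On these candidates, the noise in $\hat F$ has order $1/n$, up to logarithms.

**Lemma 3.3.** *Let $\mathcal N_1,\dots,\mathcal N_k\subseteq W^*$ depend only on $D$ and $Y$, with $|\mathcal N_s|\le e^{3sL}$. With probability at least $1-e^{-L}$,*
$$|\hat F(w)-F(w)|\le\frac{CL^2\sqrt s}{n}\qquad\text{for all }s\in[k]\text{ and }w\in\mathcal N_s .$$

The lemmas are proved in Appendices A.1 and A.2. They explain the exponent $3/4$. Misjudging the total share of $s$ groups by $\varepsilon$ raises $F$ by at least $\gamma\varepsilon^2/s$. Examining all sets of $s$ groups incurs noise $\tilde O(\sqrt s/n)$. These quantities balance at $\varepsilon\approx s^{3/4}/\sqrt{\gamma n}$.

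**Theorem 3.4 (Audit for many groups).** *Let $\mathrm{sim}$ be a $\gamma$-similarity metric. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\hat\pi(I)-\pi(I)|\le\frac{CL\,|I|^{3/4}}{\sqrt{\gamma n}}\qquad\text{for all }I\in\mathcal I .$$
*On this event, if $\mathcal I$ contains the singletons, then $|d(\hat\pi)-d(\pi)|\le CL/\sqrt{\gamma n}$. If $\mathcal I$ contains all nonempty sets, then*
$$\|\hat\pi-\pi\|_4\le\frac{CL^{5/4}}{\sqrt{\gamma n}} .$$

The $\ell_4$ bound controls all other $\ell_q$ norms. For $1\le q\le\infty$, define
$$\kappa:=\min\{k,(\gamma n)^{2/3}\},\qquad R_q:=\frac{\kappa^{\max\{1/q-1/4,\;0\}}}{\sqrt{\gamma n}} .$$

**Corollary 3.5.** *If $\mathcal I$ contains all nonempty sets, then with probability at least $1-\delta$ we have $\|\hat\pi-\pi\|_q\le CL^{5/4}R_q$ for all $q\in[1,\infty]$.*

Both results are proved in Appendix A.3.

**Cost of Algorithm 1.** The algorithm evaluates $O(k^2n^2)$ similarities and solves at most $n^2|\mathcal I|$ convex quadratic programs. Step 4 reduces to one linear feasibility problem per width, because not losing a given comparison is a strict linear inequality in $w$. The disparity audit, which needs only singletons, therefore runs in polynomial time. Using all sets takes time exponential in $k$.

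## 4 Lower Bounds using Candidate Lists

### 4.1 Construction and analysis

Suppose that each element is a list of about $\sqrt k$ candidate groups. The list contains the element's true group, and its other entries are random. Call two elements similar if their lists intersect.

Lists from the same group always intersect. Lists from different groups are disjoint with constant probability, because their length is at the birthday threshold. The gap is therefore a constant, although each element identifies its group only up to $\sqrt k$ possibilities.

The next lemma weakens this example to have gap $\gamma$. It also modifies it so that the uncertainty can be placed in either the collection or the control set.

**Lemma 4.1.** *Let $2\le h<k$ and $\gamma\le1/200$. Let $\mathcal V$ be a set of vectors $v\in\mathbb R^h$, all of the same Euclidean norm, with $\sum_jv_j=0$ and $\|v\|_\infty\le1/h$. There are instances indexed by $v\in\mathcal V$, sharing one finite domain and one $\gamma$-similarity metric, with compositions*
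$$\pi^v=\Big(\tfrac7{8h}+\tfrac{v_1}8,\ \dots,\ \tfrac7{8h}+\tfrac{v_h}8,\ \tfrac18,\ 0,\dots,0\Big),$$
*such that the laws $\mathbb P_v$ of $(S,T)$ satisfy*
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le45\,\gamma\sqrt h\,\min\{m,N\}\,\|v-v'\|_2^2 .$$

**Theorem 4.2 (Lower bound).** *Let $k\ge4$, $\gamma\le1/200$, $\gamma n\ge1$ and $q\in[1,\infty]$. For every estimator $\hat\pi$, there is an instance with a $\gamma$-similarity metric on which*
$$\mathbb P\big[\|\hat\pi-\pi\|_q\ge cR_q\big]\ge1/4 .$$
*Likewise, every estimator of $d(\pi)$ errs by at least $c/\sqrt{\gamma n}$ with probability at least $1/4$ on some such instance.*

The proofs are in Appendices A.4 and A.5. Together with Corollary 3.5, the theorem shows that the minimax $\ell_q$ error is $\tilde\Theta(R_q)$. For example, the optimal $\ell_2$ error decays as $(\gamma n)^{-1/3}$ until $\gamma n$ reaches $k^{3/2}$, and as $k^{1/4}(\gamma n)^{-1/2}$ afterwards.

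### 4.2 Discussion

**Comparison with averaging.** The direct extension of *DivScore* estimates $\pi_j$ by $(\mathrm{sim}(S,T_j)-\mu_{\rm diff})/\Gamma$, where $\mathrm{sim}(S,T_j)$ is the average over all pairs. When the two means are known, Hoeffding's inequality for two-sample U-statistics gives $\ell_\infty$ error $\tilde O(1/(\gamma\sqrt n))$. Moving to an $\ell_\infty$-nearest point of $\Delta$ at most doubles this error. The averaging column of the table then follows from $\|v\|_1\le k\|v\|_\infty$ and $\|v\|_2^2\le\min\{k\|v\|_\infty^2,2\|v\|_\infty\}$.

**Comparison with kernels.** For a kernel, $\langle\nu,\nu\rangle^{1/2}$ is a seminorm in which every empirical distribution is within $\tilde O(1/\sqrt n)$ of its mean. By the triangle inequality and (1), minimizing the seminorm of $\nu_w^A$ over $\Delta$ gives $\ell_2$ error $\tilde O(1/\sqrt{\gamma n})$, as in [5]. Theorem 4.2 shows that no algorithm achieves this rate for general similarities in any $\ell_q$ with $q<4$.

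**Conversion to a kernel.** One might try to make the similarity positive semidefinite, for instance by removing its negative eigenvalues and rescaling. Any such conversion can lose a factor of order $\sqrt k$ in the gap.

To see this, take as the groups the list distributions $P_1,\dots,P_h$ of Appendix A.4, for which list intersection has gap $8\gamma$. Let $\Phi$ be any feature map into the unit ball of a Hilbert space. The functions $dP_j/dP_\emptyset-1$ are orthogonal in $L_2(P_\emptyset)$, with squared norm at most $44\gamma\sqrt h$. Bessel's inequality gives
$$\sum_j\|\mathbb E_{P_j}\Phi-\mathbb E_{P_\emptyset}\Phi\|^2\le44\gamma\sqrt h .$$
If the kernel of $\Phi$ has gap $\gamma'$, the points $\mathbb E_{P_j}\Phi$ have pairwise squared distances $2\gamma'$, so the left side is at least $(h-1)\gamma'$. Hence $\gamma'=O(\gamma/\sqrt h)$.

## 5 Non-uniform Similarity Metrics

With many groups, some pairs of groups will be more alike than others. We now replace Definition 3.1 by the weaker condition
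$$v^\top Mv\ge\gamma\|v\|_2^2\qquad\text{whenever }\textstyle\sum_jv_j=0, \tag{2}$$
where $M$ is otherwise arbitrary and unknown. When $\gamma n\ge Ck^{3/2}$, a quadratic penalty can replace the screen, and the comparisons become unnecessary.

> **Algorithm 2: Penalized audit**
>
> **Input:** $S$, $T$, $\mathrm{sim}$.
>
> 1. Independently for each $t\in[n]$, let $J_t=0$ with probability $1/2$, and otherwise draw $J_t$ uniformly from $[k]$. Let the landmark $y_t$ be the $t$-th element of $Y_{J_t}$.
> 2. Over the hyperplane $\sum_jw_j=1$, minimize
> $$G(w):=\hat F(w)+\frac{3\sqrt k}{n}\sum_{t=1}^nr_w^D(y_t)^2 .$$
> 3. **Return** the Euclidean projection $\hat\pi$ of the minimizer onto $\Delta$. If there is no unique minimizer, return any point of $\Delta$.

**Theorem 5.1.** *Suppose that (2) holds and that $\gamma n\ge Ck^{3/2}$ for a sufficiently large $C$. With probability at least $0.9$, Algorithm 2 satisfies*
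$$\|\hat\pi-\pi\|_2\le\frac{Ck^{1/4}}{\sqrt{\gamma n}}\qquad\text{and}\qquad\|\hat\pi-\pi\|_1\le\frac{Ck^{3/4}}{\sqrt{\gamma n}} .$$

The proof is in Appendix A.6. Both bounds match Theorem 4.2 up to constants. In particular, for $k\ge4$, $\gamma\le1/200$ and $\varepsilon\le c$, estimating the composition to within $\varepsilon$ in total variation takes
$$\Theta\big(k^{3/2}/(\gamma\varepsilon^2)\big)$$
labels per group, and a collection of the same order.

**Cost of Algorithm 2.** The algorithm evaluates $O(k^2n^2)$ similarities and solves one linear system in $k-1$ unknowns. It has no tuning parameter.

## 6 Applications, Limitations & Future Work

**Reusing the control set.** The bounds of Theorem 3.4 depend only polylogarithmically on $1/\delta$. By a union bound, one control set serves polynomially many collections, each drawn independently of it, at the same rate up to constants.

**Adaptive control sets.** Theorem 4.2 covers every use of the labeled data. Selecting a control set from a labeled auxiliary set, as in [10], cannot beat the bound with $m$ equal to the auxiliary set's size per group. We do not treat auditors who choose which elements to send for labeling.

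**Unequal means with very many groups.** If $M$ is known and satisfies (2), the proof of Theorem 3.4 applies with closest pairs taken in the norm $(v^\top Mv)^{1/2}$. For unknown $M$ satisfying only (2), we have proved the optimal rate only for $q\le2$ and $\gamma n\ge Ck^{3/2}$.

**Computation.** We do not know whether the $\ell_4$ guarantee can be achieved in polynomial time.

**Scope.** Our results are worst-case bounds with unoptimized constants, and we report no experiments. They depend on Assumption 3.1, which can fail for topic-specific collections. The cosine similarity used in the experiments of [10] is a kernel, so the stronger kernel bounds apply to it.

## 7 Conclusion

An average similarity gap $\gamma$ determines the composition of a collection to within $\tilde\Theta(1/\sqrt{\gamma n})$ in $\ell_4$, for any number of groups. This suffices to audit the disparity at the kernel rate. Auditing the full composition can cost a further factor of $\sqrt k$ in labels when the similarity is not a kernel.

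## Appendix A: Proofs

Write $\phi_j(y):=\mathbb E_{x\sim p_j}\mathrm{sim}(x,y)$, so that $r_w=\sum_{j=1}^kw_j(\phi_0-\phi_j)$. For $w\in\Delta$, both $r_w$ and its empirical versions take values in $[-1,1]$. Sample points are counted with multiplicity. We repeatedly use $L\ge2$ and $2(k+1)^2n\le e^{2L}$.

### A.1 Proof of Lemma 3.2

*(i)* There are $(k+1)^2n$ pairs $(j,y)$ with $0\le j\le k$ and $y\in Y$. For each pair, Hoeffding's inequality gives
$$\mathbb P\big[|\phi_j^D(y)-\phi_j(y)|>\alpha/2\big]\le2e^{-n\alpha^2/2}=2e^{-3L}.$$
So with probability at least $1-e^{-L}$, we have $|r_w^D-r_w|\le\alpha$ on $Y$ for all $w\in\Delta$. Since $r_\pi=0$, this gives $\pi\in W\subseteq W^*$.

*(ii)* Fix $j\in\{0,\dots,k\}$ and a scale $\theta\in\{2\alpha,4\alpha,8\alpha,\dots\}$ with $\theta\le1$. There are at most $L$ such scales. Let $\ell=\lceil2L/\theta^2\rceil$, and let $\Delta_\ell$ be the set of averages of $\ell$ vertices of $\Delta$, with repetition allowed. Then $|\Delta_\ell|\le k^\ell\le e^{3L^2/\theta^2}$.

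Every $w\in\Delta$ has an approximation $\tilde w\in\Delta_\ell$ with $|r_w-r_{\tilde w}|\le\theta$ on $Y_j\cup A_j$. Indeed, draw the $\ell$ vertices independently with probabilities $w$. By Hoeffding's inequality, the approximation fails at one of these $2n$ points with probability at most $4ne^{-\ell\theta^2/2}\le4ne^{-L}<1$.

Call $\tilde w\in\Delta_\ell$ *bad* if the set $\{x:|r_{\tilde w}(x)|>2\theta\}$ contains no point of $Y_j$ and at least $8L^2/\theta^2$ points of $A_j$. Pair the points of $Y_j$ with those of $A_j$, and swap each pair independently with probability $1/2$. This preserves the joint law, so a fixed $\tilde w$ is bad with probability at most $2^{-8L^2/\theta^2}$. Since $8\log2-3>2.5$, the probability of a bad $\tilde w$ for any $j$ and $\theta$ is at most
$$(k+1)L\,e^{-2.5L^2}\le e^{-L^2}.$$

Suppose that none is bad, and let $w\in W^*$. Its approximation satisfies $|r_{\tilde w}|\le2\alpha+\theta\le2\theta$ on $Y_j$. Hence $|r_w|>3\theta$ at no more than $8L^2/\theta^2$ points of $A_j$. Every value in $(6\alpha,1]$ lies in $(3\theta,6\theta]$ for one of our scales. Therefore
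$$\sum_{x\in A_j}r_w(x)^2\le36n\alpha^2+\sum_\theta36\theta^2\cdot\frac{8L^2}{\theta^2}\le216L+288L^3 .\qquad\square$$

### A.2 Proof of Lemma 3.3

Symmetry of $\mathrm{sim}$ gives $\nu_w(r_w^B)=\nu_w^B(r_w)$. Hence
$$\hat F(w)-F(w)=(\nu_w^A-\nu_w)(r_w^B)+(\nu_w^B-\nu_w)(r_w). \tag{3}$$
Let $V:=\sup_{w\in W^*}\max\{\|r_w^B\|_A,\|r_w\|_B\}$, so that $V\le1$.

By Hoeffding's inequality, $|\phi_j^B(x)-\phi_j(x)|\le L/\sqrt n$ for all $j$ and all $x\in A$, except with probability $e^{2L-2L^2}\le e^{-L^2}$. In that case $|r_w^B-r_w|\le2L/\sqrt n$ on $A$ for all $w\in\Delta$. Together with Lemma 3.2(ii), this gives $V\le C\sqrt{L^3/n}$ except with probability $3e^{-L^2}$. Since $e^{-L}\le1/n$,
$$(\mathbb EV^L)^{1/L}\le C\sqrt{L^3/n}. \tag{4}$$

Consider the first term of (3), and put
$$Z_A:=\max_s\max_{w\in\mathcal N_s}\frac{|(\nu_w^A-\nu_w)(r_w^B)|}{\sqrt s}.$$
Condition on $B,D,Y$, which fixes the sets $\mathcal N_s$ and the functions $r_w^B$. We use the standard symmetrization inequality (see [11, Chapter 6]). For independent bounded random vectors $X_i$, independent uniform signs $\sigma_i$ and any norm,
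$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^L\le2^L\,\mathbb E\Big\|\sum_i\sigma_iX_i\Big\|^L.$$
Taking one vector for each point of $A$ gives $\mathbb EZ_A^L\le2^L\,\mathbb E\tilde Z^L$, where $\tilde Z:=\max_s\max_{w\in\mathcal N_s}|U_w|/\sqrt s$ and
$$U_w:=\frac1n\sum_{x\in A_0}\sigma_xr_w^B(x)-\sum_{j=1}^k\frac{w_j}n\sum_{x\in A_j}\sigma_xr_w^B(x).$$

The squared coefficients of the signs in $U_w$ sum to at most $(1+\|w\|_2^2)V^2/n\le2V^2/n$. Given all the data, Hoeffding's inequality therefore yields, for $t\ge0$,
$$\mathbb P_\sigma\Big[\tilde Z>2V\sqrt{(3L+1+t)/n}\Big]\le\sum_{s\ge1}e^{3sL}\cdot2e^{-s(3L+1+t)}\le2e^{-t}.$$
Integrating this tail gives $\mathbb E_\sigma\tilde Z^L\le(CV\sqrt{L/n})^L$. By (4), $(\mathbb EZ_A^L)^{1/L}\le CL^2/n$.

The same argument, conditioning on $D,Y$ and symmetrizing over $B$, bounds the corresponding maximum $Z_B$ for the second term of (3). Markov's inequality applied to $(Z_A+Z_B)^L$ completes the proof. $\square$

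### A.3 Proofs of Theorem 3.4 and Corollary 3.5

Let $\mathcal N_s$ consist of those points $w^\pm$ that are used in comparisons with $|I|=s$ and lie in $W^*$. These sets depend only on $D$ and $Y$, and $|\mathcal N_s|\le2n^2k^s\le e^{3sL}$. With probability at least $1-2e^{-L}\ge1-\delta$, the conclusions of Lemmas 3.2(i) and 3.3 both hold. We work on this event.

*The true composition loses only narrow comparisons.* Suppose that $\pi$ loses the comparison $(I,a,b)$, with $|I|=s$. Assume $\pi\in W^-$, as the other case is symmetric. The point $w^-$ is the projection of $w^+$ onto the convex set $W^-$, so $(\pi-w^-)\cdot(w^+-w^-)\le0$. By (1) and Cauchy–Schwarz,
$$F(w^+)-F(w^-)\ge\Gamma\|w^+-w^-\|_2^2\ge\gamma(b-a)^2/s .$$
Since $\pi$ loses, $\hat F(w^+)\le\hat F(w^-)$. Lemma 3.3 then bounds the left side by $CL^2\sqrt s/n$. Thus the width $(b-a)/s^{3/4}$ is at most $\omega:=CL/\sqrt{\gamma n}$.

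*Shares of sets.* Because $\pi\in W$, Step 4 ensures that $\hat\pi$ also loses no comparison wider than $\omega$. Let $I\in\mathcal I$ satisfy $|\hat\pi(I)-\pi(I)|>2/n$. There are grid values $a<b$ between $\hat\pi(I)$ and $\pi(I)$ with $b-a\ge|\hat\pi(I)-\pi(I)|-2/n$. The points $\pi$ and $\hat\pi$ lie on opposite sides of the comparison $(I,a,b)$, so one of them loses it. Hence, for every $I\in\mathcal I$,
$$|\hat\pi(I)-\pi(I)|\le\omega|I|^{3/4}+2/n\le\tau|I|^{3/4},\qquad\tau:=CL/\sqrt{\gamma n}.$$
The disparity bound follows from $|d(\hat\pi)-d(\pi)|\le2\|\hat\pi-\pi\|_\infty$.

*The $\ell_4$ norm.* Let $v=\hat\pi-\pi$. Apply the last bound to the set of its $s$ largest positive coordinates. The smallest of them is then at most $\tau s^{-1/4}$. The same holds for the magnitudes of the negative coordinates, so
$$\|v\|_4^4\le2\tau^4\sum_{s=1}^k\frac1s\le2\tau^4L .$$

*Other norms.* For $q\ge4$, use $\|v\|_q\le\|v\|_4$. For $q<4$, Hölder's inequality gives both
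$$\|v\|_q\le k^{1/q-1/4}\|v\|_4\qquad\text{and}\qquad\|v\|_q\le\|v\|_1^{1-\vartheta}\|v\|_4^{\vartheta},\quad\vartheta=\tfrac43\big(1-\tfrac1q\big).$$
We have $\|v\|_1\le2$ and $-\frac\vartheta2=\frac23\big(\frac1q-\frac14\big)-\frac12$. The two inequalities thus give the corollary for $\kappa=k$ and for $\kappa=(\gamma n)^{2/3}$, respectively. $\square$

### A.4 Proof of Lemma 4.1

*Lists.* Identify $x\in\{0,1\}^h$ with a subset of $[h]$, and let $\theta=1/(2\sqrt h)$. Under $P_\emptyset$, the coordinates are independent with mean $\theta$. The distribution $P_j$ is the same except that coordinate $j$ has mean $\theta+\beta$.

Let $\mu$ be the probability that independent lists from $P_i$ and $P_j$ intersect, for $i\neq j$. For $i=j$, this probability is larger by
$$(1-\theta^2)^{h-2}\Big[\big(1-\theta(\theta+\beta)\big)^2-(1-\theta^2)\big(1-(\theta+\beta)^2\big)\Big]=(1-\theta^2)^{h-2}\beta^2 .$$
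Choose $\beta>0$ so that this equals $8\gamma$. Since $(1-\theta^2)^{h-2}\ge3/4$, we have $\beta^2\le11\gamma<1/16$. Consequently
$$\frac{dP_j}{dP_\emptyset}(x)=1+\frac{\beta(x_j-\theta)}{\theta(1-\theta)}\ge\frac12 .$$
Write $P_u=\sum_ju_jP_j$ and $\bar P=\frac1h\sum_jP_j$. If $\sum_ju_j=0$, independence of the coordinates gives
$$\int\Big(\frac{dP_u}{dP_\emptyset}\Big)^2dP_\emptyset=\frac{\beta^2\|u\|_2^2}{\theta(1-\theta)}\le44\gamma\sqrt h\,\|u\|_2^2 . \tag{5}$$

*Groups.* The domain consists of the lists, three points $\ast,+1,-1$, and a point $o_j$ for each $h+1<j\le k$. For $v\in\mathcal V\cup\{0\}$, let $Q_j^v$ be the distribution on $\{+1,-1\}$ with mean $8\gamma(v_j-1/h)$. Define
$$p_j^v=\tfrac12P_j+\tfrac12Q_j^v\quad(j\le h),\qquad p_{h+1}^v=\tfrac12(\bar P-P_v)+\tfrac12\delta_\ast,\qquad p_j^v=\delta_{o_j}\quad(j>h+1),$$
where $\delta_x$ is a point mass. These are probability distributions because $\|v\|_\infty\le1/h$.

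*Similarity.* Let $K(x,y)=\mathbf 1[x\cap y\ne\emptyset]-\mu$ on pairs of lists, and put
$$K(\ast,\pm1)=K(\pm1,\ast)=\pm1,\qquad K(\ast,\ast)=8\gamma\big(1-\tfrac1h-\|v\|_2^2\big),\qquad K(o_j,o_j)=2\gamma .$$
Let $K=0$ on all other pairs. The mean of $K$ under $p_i^v\otimes p_j^v$ is as follows.

- For $i,j\le h$, it is $2\gamma\,\mathbf 1[i=j]$.
- For $i=h+1$ and $j\le h$, it is $2\gamma(\frac1h-v_j)+2\gamma(v_j-\frac1h)=0$.
- For $i=j=h+1$, it is $2\gamma(\frac1h+\|v\|_2^2)+2\gamma(1-\frac1h-\|v\|_2^2)=2\gamma$.
- For $i>h+1$, it is $2\gamma\,\mathbf 1[i=j]$.

Thus $\mathrm{sim}=(1+K)/2$ is a $\gamma$-similarity metric. It depends on $v$ only through $\|v\|_2$.

*Case $N\le m$.* Instance $v$ has composition $\pi^v$, and uses the groups and similarity constructed from the zero vector. The law of $T$ is then the same in every instance. The collection distributions for $v$ and $v'$ differ by $\frac1{16}P_{v-v'}$, and each is at least $\frac14P_\emptyset$ on lists. By (5), their $\chi^2$-divergence is at most $\gamma\sqrt h\|v-v'\|_2^2$. The claim follows from $\mathrm{KL}\le\chi^2$ and additivity of KL over the $N$ samples.

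*Case $m<N$.* Instance $v$ has composition $\pi^v$ and groups $p_j^v$. The similarity is common to all instances, since the vectors in $\mathcal V$ have equal norms. On lists, the collection distribution is
$$\tfrac12\big(\tfrac78\bar P+\tfrac18P_v\big)+\tfrac1{16}(\bar P-P_v)=\tfrac12\bar P .$$
It gives mass $\frac1{16}$ to $\ast$. Its masses at $+1$ and $-1$ have sum $\frac7{16}$ and difference $\frac\gamma2(\|v\|_2^2-\frac7h)$. Hence the law of $S$ is the same in every instance.

For the control set, (5) and the bound $p_{h+1}^{v'}\ge\frac14P_\emptyset$ on lists give
$$\chi^2(p^v_{h+1}\|p^{v'}_{h+1})\le44\gamma\sqrt h\|v-v'\|_2^2 .$$
For $j\le h$, the mean of $Q_j^{v'}$ has magnitude at most $1/25$, so
$$\chi^2(p_j^v\|p_j^{v'})\le64\gamma^2(v_j-v'_j)^2\le\gamma(v_j-v'_j)^2 .$$
Summing over the $m$ samples of each group proves the claim. $\square$

### A.5 Proof of Theorem 4.2

For $q\ge4$, take $h=2$. For $q<4$, take $h=2$ if $\kappa\le4$, and otherwise let $h$ be the largest even integer strictly below $\kappa$. In all cases $h<k$ and $h\le2(\gamma n)^{2/3}$. For $q<4$, we also have $h\ge\kappa/2$.

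Let $\eta=c_0h^{-1/4}(\gamma n)^{-1/2}$ for a small absolute constant $c_0$, so that $\eta\le1/h$. Apply Lemma 4.1 to the vectors
$$v^\sigma=\eta\sum_{l=1}^{h/2}\sigma_l(e_{2l-1}-e_{2l}),\qquad\sigma\in\{\pm1\}^{h/2}.$$
Since $\min\{m,N\}\le7n$, two instances that differ in one sign have KL divergence at most $2520c_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/5$.

We now use Assouad's argument. Draw $\sigma$ uniformly, and guess $\sigma_l$ by the sign of $\hat\pi_{2l-1}-\hat\pi_{2l}$. Each guess is wrong with probability at least $2/5$. The fraction of wrong guesses lies in $[0,1]$, so it is at least $1/5$ with probability at least $1/4$. The same holds for some fixed $\sigma$.

Because $\pi_{2l-1}-\pi_{2l}=\sigma_l\eta/4$, each wrong guess forces an error of at least $\eta/8$ in one of these two coordinates. On the event above,
$$\|\hat\pi-\pi\|_q\ge(h/10)^{1/q}\,\eta/8\ge cR_q .$$

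For the disparity, take $h=3$ and $\mathcal V=\{\pm\eta(2,-1,-1)\}$, with $\eta=c_0/\sqrt{\gamma n}$. The two compositions have the same smallest coordinate. Their largest coordinates are $\frac7{24}+\frac\eta4$ and $\frac7{24}+\frac\eta8$, so their disparities differ by $\eta/8$. For small $c_0$, the two data laws are within $1/5$ in total variation. Every estimator therefore errs by at least $\eta/16$ with probability at least $2/5$ under one of them. $\square$

### A.6 Proof of Theorem 5.1

The landmarks are independent samples from $\bar p:=\frac12p_0+\frac1{2k}\sum_{j=1}^kp_j$. Write $\|g\|_n^2:=\frac1n\sum_tg(y_t)^2$ and $\phi:=(\phi_1,\dots,\phi_k)$. For $v$ in $H:=\{v\in\mathbb R^k:\sum_jv_j=0\}$, define
$$\psi_v:=\sum_{j=1}^kv_jp_j,\qquad f_v:=v\cdot\phi,\qquad Q(v):=v^\top Mv+\sqrt k\,\|f_v\|_n^2 .$$
By (2), $Q(v)\ge\gamma\|v\|_2^2$. Choose a $Q$-orthonormal basis $u_1,\dots,u_{k-1}$ of $H$ that depends only on the landmarks. For any $z\in\mathbb R^k$,
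$$\sum_a(u_a\cdot z)^2=\max_{v\in H,\;Q(v)\le1}(v\cdot z)^2 . \tag{6}$$
In particular, $\sum_au_{a,j}^2\le1/\gamma$ for each $j$, and $\sum_a\|u_a\|_2^2\le k/\gamma$.

*Step 1: the basis functions are small.* We use the leave-one-out argument of [12]. Let
$$\Sigma:=\frac{\gamma n}{\sqrt k}\,\mathrm{Id}+\sum_t\phi(y_t)\phi(y_t)^\top,$$
so that $Q(v)\ge\frac{\sqrt k}nv^\top\Sigma v$. For a fresh $y\sim\bar p$, put $\zeta:=\phi(y)^\top\Sigma^{-1}\phi(y)$. By (6), $\sum_af_{u_a}(y)^2\le n\zeta/\sqrt k$.

Since $\zeta\le k^{3/2}/(\gamma n)\le1$, the Sherman–Morrison formula gives
$$\zeta\le\frac{2\zeta}{1+\zeta}=2\,\phi(y)^\top\big(\Sigma+\phi(y)\phi(y)^\top\big)^{-1}\phi(y).$$
The values of this quadratic form at $\phi(y_1),\dots,\phi(y_n),\phi(y)$ are exchangeable and sum to at most $k$. Hence $\mathbb E\zeta\le2k/(n+1)$. Also, for fixed $u$ and $y$, the variable $f_u^B(y)$ has mean $f_u(y)$ and variance at most $\|u\|_2^2/n$. Therefore
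$$\mathbb E\sum_a\bar p(f_{u_a}^2)\le2\sqrt k,\qquad\mathbb E\sum_a\bar p\big((f_{u_a}^B)^2\big)\le2\sqrt k+\frac k{\gamma n}\le3\sqrt k, \tag{7}$$
and the same holds with $A$ in place of $B$.

*Step 2: the error terms are small.* Since $\nu^A_{\pi+v}=\nu_\pi^A-\psi_v^A$, we have
$$\hat F(\pi+v)=\hat F(\pi)-\Lambda(v)+v^\top Mv+\mathcal E(v,v),$$
where
$$\Lambda(v):=\nu_\pi^A(f_v^B)+\nu_\pi^B(f_v^A),\qquad\mathcal E(u,v):=(\psi_u^A-\psi_u)(f_v^B)+(\psi_v^B-\psi_v)(f_u).$$
For fixed landmarks and a fixed bounded function $g$, independence of the points of $A$ gives
$$\mathbb E\big[\nu_\pi^A(g)^2\big]\le\frac1n\Big(p_0(g^2)+\sum_{j=1}^k\pi_j^2p_j(g^2)\Big)\le\frac4n\,\bar p(g^2),$$
$$\sum_a\mathbb E\big[(\psi_{u_a}^A-\psi_{u_a})(g)^2\big]\le\frac1{\gamma n}\sum_{j=1}^kp_j(g^2)\le\frac{2k}{\gamma n}\,\bar p(g^2).$$
The same bounds hold for $B$. Define
$$X_1:=\sum_a\Lambda(u_a)^2,\quad X_2:=\sum_{a,b}\mathcal E(u_a,u_b)^2,\quad X_3:=\|r_\pi^D\|_n^2,\quad X_4:=\sum_a\|f_{u_a}^D-f_{u_a}\|_n^2 .$$
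To bound $X_1$ and $X_2$, apply the two variance bounds conditionally on the other block and then use (7). The bounds on $X_3$ and $X_4$ are pointwise variance bounds. We obtain
$$\mathbb EX_1\le\frac{48\sqrt k}n,\qquad\mathbb EX_2\le\frac{20k^{3/2}}{\gamma n},\qquad\mathbb EX_3\le\frac1n,\qquad\mathbb EX_4\le\frac k{\gamma n}.$$
By Markov's inequality, with probability at least $0.9$, each $X_i$ is at most 40 times its bound. Since $\gamma n\ge Ck^{3/2}$, this gives $\sqrt{X_2}\le\frac14$ and $3\sqrt kX_4\le\frac14$.

*Step 3: the minimizer is close to $\pi$.* Expand $v\in H$ in the basis $(u_a)$. Cauchy–Schwarz gives
$$|\Lambda(v)|\le\sqrt{X_1Q(v)},\qquad|\mathcal E(v,v)|\le\sqrt{X_2}\,Q(v),\qquad\|f_v^D-f_v\|_n^2\le X_4Q(v).$$
The identity $f_v=r_\pi^D-r_{\pi+v}^D-(f_v^D-f_v)$ implies
$$3\|r_{\pi+v}^D\|_n^2\ge\|f_v\|_n^2-3X_3-3X_4Q(v).$$
Combining these inequalities, for every $v\in H$,
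$$G(\pi+v)-G(\pi)\ge\tfrac12Q(v)-\sqrt{X_1Q(v)}-6\sqrt kX_3\ge\tfrac14Q(v)-X_1-6\sqrt kX_3 .$$
The quadratic polynomial $G$ is therefore coercive on the hyperplane, so it has a unique minimizer $\pi+\hat v$. At this point the left side is at most zero, which gives
$$\gamma\|\hat v\|_2^2\le Q(\hat v)\le4X_1+24\sqrt kX_3\le C\sqrt k/n .$$
Projection onto $\Delta$ does not increase the Euclidean distance to $\pi$. This proves the $\ell_2$ bound, and the $\ell_1$ bound follows by Cauchy–Schwarz. $\square$
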